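# A short proof of the bootstrap approximations for mean residual life, total time on test and Lorenz processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For positive observations with finite variance, we reprove the uniform Gaussian approximations of three bootstrapped processes, using only Donsker's theorem and Doob's inequalities. The mean residual life process is approximated on compact intervals below the upper endpoint of the distribution, and on the half line when weighted by the survival function, for every resample size $m\to\infty$. For the other two processes we also assume $m=O(n)$ and keep the original hypotheses. These are a continuous positive density with a Chibisov–O'Reilly bound for total time on test, and a continuous quantile function for the Lorenz curve.

## 1. Introduction

The bootstrap of Efron (1979) gives confidence bands for an unknown function when the resampled estimation error has the same limit process as the original error. Bickel and Freedman (1981) and Shorack (1982) verified this for the distribution function. The paper listed as [S] in the references does so for the mean residual life function, the total time on test (ttt) transform and the Lorenz curve; see also S. Csörgő and Mason (1989). Its main results, Theorems 1–3, require no moment beyond the second, so the difficulty lies in the tails.

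In [S] the tails are controlled by the weighted approximations of M. Csörgő, S. Csörgő, Horváth and Mason (1986). These are first extended to the bootstrap, together with the Chibisov–O'Reilly theorem and several linear bounds. The extensions are then combined with arguments from the monograph of M. Csörgő, S. Csörgő and Horváth (1986).

Later treatments use general empirical process theory and the functional delta method. Lando and Legramanti (2023) study the ttt transform in this way, assuming a moment of order greater than two. The closest recent work is that of Beare and Kaji (2026). They show that finite variance and a continuous quantile function are necessary and sufficient for weak convergence of the Lorenz process in the uniform norm, and they prove bootstrap consistency for integrated quantiles. Their tools include an entropy central limit theorem for VC-subgraph classes, Hadamard differentiability and the bootstrap theorem of Giné and Zinn (1990).

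Here we prove all three theorems of [S] without weighted approximations, entropy, or any previously known bootstrap theorem. The simplification comes from two facts that hold for every distribution and every sample size.

1. The mean residual life process, weighted by the survival function, has exactly the form $S-\mathbb E(S\mid\mathcal F_t)$, so Doob's inequality bounds it.
2. The same bound holds, path by path, for the integrated empirical process, as one sees at a point where that process is extremal.

The resulting estimate is linear in the underlying distribution. It therefore passes to the bootstrap on taking an expectation. The ttt process needs one further estimate, for ordinary uniform quantiles, which we prove directly. The approximations with rates in Proposition 1 of [S] are neither used nor reproved.

Several ingredients are borrowed. Writing the bootstrap processes as compositions goes back to Bickel and Freedman (1981) and Shorack (1982), and is also basic to [S]. Hall and Wellner (1979) noted the sum in (3.3) below and showed that its Gaussian limit is a reverse martingale. The forward martingale used here is the one of Dubins and Gilat (1978); see also Efron and Johnstone (1990). The 1986 monograph already treats tails by a martingale inequality, that of Birnbaum and Marshall. The convex duality (4.4) is standard (Ogryczak and Ruszczyński (2002)), and Beare and Kaji use it for the same purpose as we do. Proposition 2 is a variant of the sufficiency theorem of Chibisov (1964) and O'Reilly (1974), proved by the familiar method of exponential bounds on geometric blocks (cf. Shorack and Wellner (1982)).

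Section 2 states the theorems, Section 3 develops the tools, and Section 4 completes the proofs.

## 2. The three bootstrapped processes

Let $X$ have distribution function $F$, with $F(0)=0$ and $\mathbb EX^2<\infty$. Put $\mu=\mathbb EX$. For a distribution function $G$ let
$$G^{-1}(u)=\inf\{x:G(x)\ge u\},\quad 0<u\le1,\qquad G^{-1}(0)=G^{-1}(0+).$$
Write $Q=F^{-1}$ and $T_F=Q(1)\le\infty$. The resample size $m=m(n)$ always tends to infinity. The notation $Y_n\simeq W_n$ means $\sup|Y_n-W_n|=o_P(1)$, the supremum being over the whole domain unless another set is named.

We use Donsker's theorem in its coupling form (see Dudley and Philipp (1983)). It says that some probability space carries independent uniform $(0,1)$ variables $\xi_1,\xi_2,\dots$ and Brownian bridges $\tilde B_m$ such that
$$e_m\simeq\tilde B_m,\qquad\text{where } e_m(s)=m^{1/2}(E_m(s)-s),\quad 0\le s\le1,\tag{2.1}$$
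and $E_m$ is the empirical distribution function of $\xi_1,\dots,\xi_m$. Let $(U_i,\Gamma_n,\alpha_n,B_n)$ be an independent copy of the whole system $(\xi_i,E_n,e_n,\tilde B_n)$.

The observations are $X_i=Q(U_i)$, with empirical distribution function $F_n$ and quantile function $Q_n$. The variables $\tilde X_i=Q_n(\xi_i)$, $i\le m$, are conditionally independent with distribution function $F_n$, so they form a bootstrap sample. Let $\tilde F$ and $\tilde Q$ be their empirical distribution and quantile functions. With $\gamma_n=\Gamma_n^{-1}$ and $\tau_m=E_m^{-1}$ we have
$$F_n=\Gamma_n\circ F,\qquad \tilde F=E_m\circ F_n,\qquad Q_n=Q\circ\gamma_n,\qquad \tilde Q=Q_n\circ\tau_m.\tag{2.2}$$

All three theorems use the same bridges $\{\tilde B_m\}$, which are independent of $\{X_i\}$ by construction. Integrals of bridges up to the right endpoint are improper integrals, and their almost sure existence is part of what we prove. The condition $c_1m\le n\le c_2m$ imposed in [S] implies each of our conditions on $m$.

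**2.1. Mean residual life.** With the convention $0/0=0$, let
$$M_G(t)=\int_t^\infty(1-G(x))\,dx\Big/(1-G(t)),\qquad t\ge0.$$
The bootstrapped processes are
$$\tilde z_{m,n}=m^{1/2}(M_{\tilde F}-M_{F_n}),\qquad \tilde v_{m,n}=(1-\tilde F)\,\tilde z_{m,n},$$
both taken to be zero where $\tilde F=1$. Their Gaussian counterpart is
$$\tilde Z^{(m)}(t)=\Big\{-\int_t^\infty\tilde B_m(F(x))\,dx+M_F(t)\tilde B_m(F(t))\Big\}\Big/(1-F(t)).$$

**THEOREM 1.** *If $\mathbb EX^2<\infty$ and $m\to\infty$, then $\tilde z_{m,n}\simeq\tilde Z^{(m)}$ on $[0,T]$ for each $T<T_F$, and*
$$\tilde v_{m,n}\simeq(1-F)\tilde Z^{(m)}\quad\text{on }[0,\infty).$$

**2.2. Total time on test.** The ttt transform, denoted by $H_F^{-1}$ in [S], is
$$h(u)=\int_0^{Q(u)}(1-F(x))\,dx,\qquad0\le u\le1.$$
Define $h_n$ and $\tilde h$ in the same way from $F_n$ and $\tilde F$. Their values at $1$ are the two sample means. The bootstrapped ttt and scaled ttt processes are
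$$\tilde t_{m,n}=m^{1/2}(\tilde h-h_n),\qquad \tilde s_{m,n}=m^{1/2}\Big(\frac{\tilde h}{\tilde h(1)}-\frac{h_n}{h_n(1)}\Big).$$
When $F$ has density $f$, put
$$\tilde T^{(m)}(u)=-\int_0^u\tilde B_m\,dQ-\frac{1-u}{f(Q(u))}\tilde B_m(u),\qquad \tilde S^{(m)}=\mu^{-1}\tilde T^{(m)}-\mu^{-2}\tilde T^{(m)}(1)\,h,$$
with values at $0$ and $1$ given by continuity.

A positive function $q$ on $(0,1)$ is a *Chibisov–O'Reilly function* if, for some $0<\delta<1/2$, it is bounded away from zero on $[\delta,1-\delta]$, both $q(s)$ and $q(1-s)$ are nondecreasing on $(0,\delta]$, and
$$\int_0^{1/2}\big\{e^{-cq^2(s)/s}+e^{-cq^2(1-s)/s}\big\}\frac{ds}{s}<\infty\qquad\text{for all }c>0.\tag{2.3}$$

**THEOREM 2.** *Let $\mathbb EX^2<\infty$, and let $F$ have a density $f$ that is continuous and positive on $(0,T_F)$. Assume that*
$$\sup_{0<u<1}\frac{q(u)(1-u)}{f(Q(u))}<\infty\tag{2.4}$$
*for a Chibisov–O'Reilly function $q$. If $m\to\infty$ and $m=O(n)$, then $\tilde t_{m,n}\simeq\tilde T^{(m)}$ and $\tilde s_{m,n}\simeq\tilde S^{(m)}$ on $[0,1]$.*

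**2.3. The Lorenz curve.** Let $L_F(u)=\mu^{-1}\int_0^uQ(s)\,ds$, and write $[[x]]$ for the smallest positive integer not less than $x$. In terms of the order statistics of the two samples, set
$$R_n(u)=\frac1n\sum_{i=1}^{[[nu]]}X_{i,n},\qquad \tilde R(u)=\frac1m\sum_{i=1}^{[[mu]]}\tilde X_{i,m}.\tag{2.5}$$
The bootstrapped Lorenz process and its Gaussian counterpart are
$$\tilde\ell_{m,n}=m^{1/2}\Big(\frac{\tilde R}{\tilde R(1)}-\frac{R_n}{R_n(1)}\Big),\qquad \tilde\Lambda^{(m)}(u)=\frac1\mu\Big\{-\int_0^u\tilde B_m\,dQ+L_F(u)\int_0^1\tilde B_m\,dQ\Big\}.$$

**THEOREM 3.** *Let $\mathbb EX^2<\infty$ and let $Q$ be continuous on $[0,1)$. If $m\to\infty$ and $m=O(n)$, then $\tilde\ell_{m,n}\simeq\tilde\Lambda^{(m)}$ on $[0,1]$.*

## 3. Technical tools

Apart from (2.1), we quote only Doob's inequalities. If $N_t=\mathbb E(S\mid\mathcal F_t)$ is a right-continuous martingale, then
$$\mathbb E\sup_tN_t^2\le4\,\mathbb ES^2,\qquad P\{\sup_tN_t>y\}\le e^{-\theta y}\,\mathbb Ee^{\theta S}\quad(\theta>0).$$

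Two elementary facts will be used repeatedly. The first is
$$E_m(\tau_m(u)-)\le u\le E_m(\tau_m(u)),\qquad0\le u\le1.\tag{3.1}$$
Together with (2.1), it shows that $E_m$ and $\tau_m$ converge uniformly in probability to the identity $\mathrm{id}$. The same holds for $\Gamma_n$ and $\gamma_n$, and hence for $\gamma_n\circ\tau_m$.

For the second, let $W_n$ be identically distributed continuous processes on $[0,1]$, and let $\lambda_n$ be random maps of $[0,1]$ into itself. Then
$$Y_n\simeq W_n\ \text{ and }\ \lambda_n\simeq\mathrm{id}\quad\text{imply}\quad Y_n\circ\lambda_n\simeq W_n.\tag{3.2}$$
This holds because the law of the modulus of continuity of $W_n$ does not depend on $n$. No independence is required.

The next lemma is the main step.

**LEMMA 1.** *Let $G$ be any distribution function on $[0,\infty)$ with finite second moment, and put*
$$D_G(t)=\int_t^\infty e_m(G(x))\,dx,\qquad V_G(t)=-D_G(t)+M_G(t)\,e_m(G(t)).$$
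*For all $m\ge1$ and $T\ge0$,*
$$\mathbb E\sup_{t\ge T}\max\{D_G^2(t),V_G^2(t)\}\le9\int(x-T)_+^2\,dG(x).$$

*Proof.* The variables $Y_i=G^{-1}(\xi_i)$, $i\le m$, have empirical distribution function $E_m\circ G$. Since $\mathbb E(Y_i-t)_+=M_G(t)(1-G(t))$, we get
$$-D_G(t)=m^{-1/2}\sum_{i=1}^m\{(Y_i-t)_+-\mathbb E(Y_i-t)_+\},$$
$$V_G(t)=m^{-1/2}\sum_{i=1}^m(Y_i-t-M_G(t))\,1\{Y_i>t\}.\tag{3.3}$$

Let $S=-D_G(T)$, and let $\mathcal F_t$ be generated by the events $\{Y_i\le x\}$ with $x\le t$ and $i\le m$. For $t\ge T$, the conditional expectation of $(Y_i-T)_+$ given $\mathcal F_t$ equals $(Y_i-T)_+$ if $Y_i\le t$, and equals $t+M_G(t)-T$ otherwise. Therefore
$$V_G(t)=S-\mathbb E(S\mid\mathcal F_t),\qquad t\ge T.$$
By Doob's inequality, $S^*=|S|+\sup_{t\ge T}|S-V_G(t)|$ satisfies
$$\mathbb E(S^*)^2\le9\,\mathbb ES^2\le9\int(x-T)_+^2\,dG(x).$$
Clearly $|V_G|\le S^*$ on $[T,\infty)$. It remains to show the same for $|D_G|$.

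The function $D_G$ is continuous and tends to zero at infinity. So there is a first point $t\ge T$ at which $|D_G|$ attains its maximum over $[T,\infty)$. If $t=T$, the maximum is $|S|\le S^*$. Suppose that $t>T$ and $D_G(t)>0$. Then
$$\int_s^te_m(G(x))\,dx=D_G(s)-D_G(t)<0,\qquad T\le s<t,$$
so there are points $s_k\uparrow t$ with $e_m(G(s_k))<0$. As $M_G\ge0$,
$$S^*\ge-V_G(s_k)\ge D_G(s_k)\longrightarrow D_G(t).$$
If $D_G(t)<0$, reverse the signs. ∎

Apply Lemma 1 with $G=F_n$, conditionally on the observations, and take expectations. This gives
$$\mathbb E\sup_{t\ge T}\max\{D_{F_n}^2(t),V_{F_n}^2(t)\}\le9\,\mathbb E(X-T)_+^2\qquad\text{for all }m,n.\tag{3.4}$$
The right side tends to zero as $T\uparrow T_F$ and vanishes for $T\ge T_F$.

The following form of the usual truncation argument (cf. Billingsley (1968), Theorem 4.2) makes separate Gaussian tail estimates unnecessary. Write $\operatorname{osc}(Y;J)=\sup_{s,t\in J}|Y(s)-Y(t)|$. All processes to which we apply it have one-sidedly continuous paths, so the suprema are measurable.

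**LEMMA 2.** *Let $a<b\le\infty$. Let $Y_n$ be processes on $[a,b]$, and let $W_n$ be identically distributed processes on $[a,b)$. Assume that*

*(i) $Y_n\simeq W_n$ on $[a,c]$ for each $c<b$;*

*(ii) $\lim_{c\uparrow b}\limsup_nP\{\operatorname{osc}(Y_n;[c,b])>\eta\}=0$ for each $\eta>0$.*

*Then $W_n(b):=W_n(b-)$ exists and is finite almost surely, and $Y_n\simeq W_n$ on $[a,b]$.*

*Proof.* For $c<d<b$, condition (i) and the equality of laws give
$$P\{\operatorname{osc}(W_1;[c,d])>2\eta\}\le\limsup_nP\{\operatorname{osc}(Y_n;[c,b])>\eta\}.$$
Let $d\uparrow b$ and then $c\uparrow b$. By (ii), $\operatorname{osc}(W_1;[c,b))$ tends to zero in probability. Being monotone in $c$, it does so almost surely. Hence the limit at $b$ exists. Finally,
$$\sup_{[a,b]}|Y_n-W_n|\le\sup_{[a,c]}|Y_n-W_n|+\operatorname{osc}(Y_n;[c,b])+\operatorname{osc}(W_n;[c,b]).$$
Let $n\to\infty$ and then $c\uparrow b$. ∎

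Now introduce
$$\tilde I_n(t)=\int_0^te_m(F_n(x))\,dx=m^{1/2}\int_0^t(\tilde F-F_n)\,dx,\qquad \tilde J_m(t)=\int_0^t\tilde B_m(F(x))\,dx.$$
Their analogues for the original sample are $I_n(t)=\int_0^t\alpha_n(F(x))\,dx$ and $J_n(t)=\int_0^tB_n(F(x))\,dx$.

**PROPOSITION 1.** *If $\mathbb EX^2<\infty$ and $m\to\infty$, then $\tilde J_m$ and $J_n$ almost surely extend continuously to $[0,\infty]$, and $\tilde I_n\simeq\tilde J_m$ and $I_n\simeq J_n$ there. If also $Q$ is continuous on $[0,1)$, then*
$$\tilde A_m(u)=\int_0^u\tilde B_m\,dQ\quad\text{and}\quad A_n(u)=\int_0^uB_n\,dQ$$
*are almost surely continuous on $[0,1]$, and*
$$\tilde I_n\circ Q_n\simeq\tilde A_m,\qquad\tilde I_n\circ\tilde Q\simeq\tilde A_m,\qquad I_n\circ Q_n\simeq A_n.\tag{3.5}$$

*Proof.* By (2.1), (2.2) and (3.2) with $\lambda_n=\Gamma_n$,
$$e_m\circ F_n\simeq\tilde B_m\circ F.\tag{3.6}$$
Integrating gives condition (i) of Lemma 2 for $\tilde I_n$ and $\tilde J_m$, with $b=\infty$. Condition (ii) follows from (3.4), because $\tilde I_n(\infty)-\tilde I_n(t)=D_{F_n}(t)$. For $I_n$ and $J_n$, condition (i) follows from $\alpha_n\simeq B_n$, and (ii) from Lemma 1 applied to the $U_i$ with $G=F$.

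If $Q$ is continuous on $[0,1)$, it is a continuous map from $[0,1]$ to $[0,\infty]$. The substitution $x=Q(s)$ gives $\tilde A_m=\tilde J_m\circ Q$ and $A_n=J_n\circ Q$, since the integrands vanish for $x<Q(0)$. Thus these processes are continuous, and $\tilde I_n\circ Q\simeq\tilde A_m$ and $I_n\circ Q\simeq A_n$. Now apply (3.2) with $\lambda_n=\gamma_n$ and with $\lambda_n=\gamma_n\circ\tau_m$. ∎

The last tool is needed only for Theorem 2. It involves no resampling.

**PROPOSITION 2.** *Let $h$ be any continuous function on $[0,1]$ that is continuously differentiable on $(0,1)$, with $0\le h'\le1/q$ for a Chibisov–O'Reilly function $q$. Then $h'\tilde B_m$ almost surely extends continuously to $[0,1]$, and*
$$\rho_m:=m^{1/2}(h\circ\tau_m-h)\simeq-h'\tilde B_m\quad\text{on }[0,1].$$

*Proof.* By (3.1), $m^{1/2}(\tau_m-\mathrm{id})$ almost surely differs from $-e_m\circ\tau_m$ by at most $m^{-1/2}$. So (3.2) gives $m^{1/2}(\tau_m-\mathrm{id})\simeq-\tilde B_m$. The mean value theorem then yields the approximation on compact subintervals of $(0,1)$. By Lemma 2, applied at each endpoint, it suffices to prove
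$$\lim_{\varepsilon\downarrow0}\limsup_mP\Big\{\sup_{0\le u<4\varepsilon}|\rho_m(u)|>\eta\Big\}=0,\qquad\eta>0,\tag{3.7}$$
and its analogue at $1$. The only property of $\tau_m$ that we shall use is (3.1). The analogue therefore follows on replacing $\xi_i$, $\tau_m(u)$, $h(u)$, $q(u)$ by $1-\xi_i$, $1-\tau_m(1-u)$, $-h(1-u)$, $q(1-u)$.

Put $\Delta(x)=\sup_{0\le s\le x}|E_m(s)-s|$, and let $\mathcal F_s$ be the natural filtration of $E_m$. For $s\le x\le1/2$,
$$\mathbb E(E_m(x)-x\mid\mathcal F_s)=\frac{1-x}{1-s}\,(E_m(s)-s),$$
and the fraction is at least $1/2$. Since $mE_m(x)$ is binomial,
$$\mathbb Ee^{\theta m(E_m(x)-x)}\le e^{mx(e^\theta-1-\theta)}\le e^{mx\theta^2},\qquad|\theta|\le1.$$
Doob's inequality, used for both signs with $\theta=y/(4x)$, now gives
$$P\{\Delta(x)>y\}\le2e^{-m\theta y/2+mx\theta^2}=2e^{-my^2/(16x)},\qquad0<y\le x\le\tfrac12.\tag{3.8}$$

In the rest of the proof, $b$ and $\varepsilon$ range over the numbers $2^{-j}\le\delta/5$. On $[b/2,b]$ we have $q^2(s)/s\le2q^2(b)/b$. Hence (2.3) implies
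$$\sum_be^{-cq^2(b)/b}<\infty\qquad\text{for all }c>0.\tag{3.9}$$
In particular $q^2(b)/b\to\infty$. By monotonicity $q(s)/s^{1/2}\to\infty$ as $s\downarrow0$, and so $h(s)-h(0)=o(s^{1/2})$.

Fix $\eta,\kappa>0$ and $\varepsilon$. For large $m$, let $b_0\le\varepsilon$ be the power of $2$ in $[\kappa/m,2\kappa/m)$. Consider the event
$$\Omega_m=\{\Delta(5b)\le y_b\text{ for all }b_0\le b\le\varepsilon\},\qquad y_b=\min\{b,\ \eta q(b)m^{-1/2}\}.$$
On this event, $E_m(5b)\ge4b$ for each such $b$. Thus, for $u<4b$, (3.1) gives first $\tau_m(u)\le5b$ and then $|\tau_m(u)-u|\le y_b$. There are two cases.

- If $2b\le u<4b$ for one of these $b$, then $u$ and $\tau_m(u)$ lie in $[b,5b]$, where $h'\le1/q(b)$. Hence $|\rho_m(u)|\le m^{1/2}y_b/q(b)\le\eta$.
- If $u<2b_0$, then both points lie in $[0,5b_0]$. Hence $|\rho_m(u)|\le m^{1/2}\{h(10\kappa/m)-h(0)\}$, which is at most $\eta$ for large $m$.

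For large $m$, the probability in (3.7) is therefore at most $P(\Omega_m^c)$. By (3.8),
$$P(\Omega_m^c)\le2\sum_{j\ge0}e^{-2^j\kappa/80}+2\sum_{b\le\varepsilon}e^{-\eta^2q^2(b)/(80b)}.$$
Let $\kappa\to\infty$ and then $\varepsilon\downarrow0$, using (3.9). ∎

## 4. Proofs of Theorems 1–3

Since $\mathbb E|F_n(x)-F(x)|\le\min\{n^{-1/2},2(1-F(x))\}$, dominated convergence gives
$$\int_0^\infty|F_n-F|\,dx=o_P(1).\tag{4.1}$$

The two scaled processes are handled by one identity. Suppose that $g_n\simeq g$ on $[0,1]$, where $g$ is bounded and $g(1)=\mu$. Suppose also that $r_n=m^{1/2}(\tilde g-g_n)\simeq W_m$, with $\sup|W_m|=O_P(1)$. Then $\tilde g(1)\to\mu$ in probability, and
$$m^{1/2}\Big(\frac{\tilde g}{\tilde g(1)}-\frac{g_n}{g_n(1)}\Big)=\frac1{\tilde g(1)}\Big(r_n-r_n(1)\frac{g_n}{g_n(1)}\Big)\simeq\frac{W_m}{\mu}-\frac{W_m(1)\,g}{\mu^2}.\tag{4.2}$$

**Proof of Theorem 1.** By (3.3),
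$$\tilde v_{m,n}=V_{F_n}=\tilde I_n-\tilde I_n(\infty)+M_{F_n}\cdot(e_m\circ F_n).$$
Fix $T<T_F$. On $[0,T]$ the function $1-F$ is bounded away from zero. So $M_F$ is bounded there, and (4.1) with $F_n\simeq F$ gives $M_{F_n}\simeq M_F$. Proposition 1 and (3.6) now yield
$$\tilde v_{m,n}\simeq(1-F)\tilde Z^{(m)}\quad\text{on }[0,T].$$
Dividing by $1-\tilde F\simeq1-F$ proves the first assertion.

The last display is also condition (i) of Lemma 2, with $b=T_F$ and $\tilde v_{m,n}(T_F)=0$. Condition (ii) follows from (3.4). Hence the approximation holds on $[0,T_F)$. Both sides vanish for $t\ge T_F$. ∎

**Proof of Theorem 2.** The ttt transform $h$ is continuous on $[0,1]$, and $h'(u)=(1-u)/f(Q(u))$ is continuous on $(0,1)$. A positive multiple of $q$ is again a Chibisov–O'Reilly function, so by (2.4) we may assume $h'\le1/q$. From (2.2),
$$h_n=h\circ\gamma_n-n^{-1/2}I_n\circ Q_n,\qquad\tilde h=h_n\circ\tau_m-m^{-1/2}\tilde I_n\circ\tilde Q.\tag{4.3}$$

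Put $t_n=n^{1/2}(h_n-h)$. The first identity, (3.5), and Proposition 2 applied to the $U_i$ give
$$t_n\simeq-A_n-h'B_n.$$
The processes on the right are identically distributed and continuous on $[0,1]$. Thus $h_n\simeq h$, and $t_n\circ\tau_m-t_n\simeq0$ by (3.2).

The second identity in (4.3) reads
$$\tilde t_{m,n}=-\tilde I_n\circ\tilde Q+\rho_m+(m/n)^{1/2}(t_n\circ\tau_m-t_n).$$
The last term is uniformly $o_P(1)$ because $m=O(n)$. By (3.5) and Proposition 2,
$$\tilde t_{m,n}\simeq-\tilde A_m-h'\tilde B_m=\tilde T^{(m)}.$$
The assertion about $\tilde s_{m,n}$ follows from (4.2). ∎

**Proof of Theorem 3.** For a distribution function $G$ on $[0,\infty)$ with finite mean, Fubini's theorem and the monotonicity of $G$ give
$$K_G(u):=\int_0^uG^{-1}(s)\,ds=\int_0^\infty(u-G(x))_+\,dx=\max_{0\le t\le\infty}\int_0^t(u-G(x))\,dx.\tag{4.4}$$
The maximum is attained at $t=G^{-1}(u)$. Insert the maximizer for $F_n$ into the formula for $\tilde F$, and conversely. This yields
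$$-\tilde I_n\circ Q_n\le m^{1/2}(K_{\tilde F}-K_{F_n})\le-\tilde I_n\circ\tilde Q.$$
By (3.5), the middle term is $\simeq-\tilde A_m$. Also $K_{F_n}\simeq K_F=\mu L_F$, by (4.1) and (4.4).

It remains to account for the rounding in (2.5). We have
$$0\le R_n-K_{F_n}\le X_{n,n}/n,\qquad0\le\tilde R-K_{\tilde F}\le\tilde X_{m,m}/m.$$
Each $\tilde X_i$ has unconditional distribution function $F$. Since $\mathbb EX^2<\infty$,
$$P\{\tilde X_{m,m}>\eta m^{1/2}\}\le mP\{X>\eta m^{1/2}\}\to0,\qquad\eta>0.$$
Likewise $X_{n,n}=o_P(n^{1/2})$. As $m=O(n)$, both rounding errors are $o_P(m^{-1/2})$. Hence $m^{1/2}(\tilde R-R_n)\simeq-\tilde A_m$ and $R_n\simeq\mu L_F$, and (4.2) completes the proof. ∎

**Remark on ties.** In [S] the sums (2.5) are also written as $\int_0^{Q_n(u)}x\,dF_n$ and $\int_0^{\tilde Q(u)}x\,d\tilde F$. When there are ties, these agree with (2.5) only if the atom at the upper limit is split accordingly. For continuous $F$, Theorem 3 also holds if that atom is counted in full.

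Indeed, $R_n$ is then unchanged, and $\tilde R$ changes by at most $\max_iN_iX_i/m$, where $N_i$ is the number of times $X_i$ is resampled. Each $N_i$ is binomial $(m,1/n)$ and independent of the observations. Since $m=O(n)$, we have $\mathbb EN_i^2\le\mathbb EN_i^3\le Cm/n$ for a constant $C$. Splitting at $X_i=\kappa$ and using Markov's inequality gives
$$P\{\max_iN_iX_i>\eta m^{1/2}\}\le C\kappa^3\eta^{-3}m^{-1/2}+C\eta^{-2}\,\mathbb E\big(X^21\{X>\kappa\}\big).$$
Letting $n\to\infty$ and then $\kappa\to\infty$ shows that the change is $o_P(m^{-1/2})$.

## References

[S] Manuscript on bootstrap confidence bands for the mean residual life, total time on test and Lorenz functions, consulted in a copy without its title page. Our theorem numbers agree with its own.

Beare, B. K. and Kaji, T. (2026). The integrated quantile process under heavy tails. arXiv:2612.17959.

Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* **9** 1196–1217.

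Billingsley, P. (1968). *Convergence of Probability Measures.* Wiley, New York.

Chibisov, D. M. (1964). Some theorems on the limiting behavior of an empirical distribution function. *Trudy Mat. Inst. Steklov.* **71** 104–112.

Csörgő, M., Csörgő, S. and Horváth, L. (1986). *An Asymptotic Theory for Empirical Reliability and Concentration Processes.* Lecture Notes in Statistics **33**. Springer.

Csörgő, M., Csörgő, S., Horváth, L. and Mason, D. M. (1986). Weighted empirical and quantile processes. *Ann. Probab.* **14** 31–85.

Csörgő, S. and Mason, D. M. (1989). Bootstrapping empirical functions. *Ann. Statist.* **17** 1447–1471.

Dubins, L. E. and Gilat, D. (1978). On the distribution of maxima of martingales. *Proc. Amer. Math. Soc.* **68** 337–338.

Dudley, R. M. and Philipp, W. (1983). Invariance principles for sums of Banach space valued random elements and empirical processes. *Z. Wahrsch. Verw. Gebiete* **62** 509–552.

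Efron, B. (1979). Bootstrap methods: another look at the jackknife. *Ann. Statist.* **7** 1–26.

Efron, B. and Johnstone, I. M. (1990). Fisher's information in terms of the hazard rate. *Ann. Statist.* **18** 38–62.

Giné, E. and Zinn, J. (1990). Bootstrapping general empirical measures. *Ann. Probab.* **18** 851–869.

Hall, W. J. and Wellner, J. A. (1979). Estimation of mean residual life. Technical report; updated version, arXiv:1707.02484.

Lando, T. and Legramanti, S. (2023). Bootstrap-based tests for the total time on test and the excess wealth orders. arXiv:2310.13339.

Ogryczak, W. and Ruszczyński, A. (2002). Dual stochastic dominance and related mean-risk models. *SIAM J. Optim.* **13** 60–78.

O'Reilly, N. E. (1974). On the weak convergence of empirical processes in sup-norm metrics. *Ann. Probab.* **2** 642–651.

Shorack, G. R. (1982). Bootstrapping robust regression. *Comm. Statist. A* **11** 961–972.

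Shorack, G. R. and Wellner, J. A. (1982). Limit theorems and inequalities for the uniform empirical process indexed by intervals. *Ann. Probab.* **10** 639–652.
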